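\documentclass[a4paper]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{protocol}{Protocol}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\def\bits{\{0,1\}}
\newcommand{\SD}{\mathsf{SD}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{Oblivious Transfer against Malicious Adversaries without Interactive Hashing:
Generalized Erasure Channels with Low Erasure Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The oblivious transfer (OT) capacity of a noisy channel is the best rate at which the channel can be turned
into string OT with information-theoretic security. Consider a generalized erasure channel on finite alphabets
that erases with probability $p^*<1/2$ and otherwise acts as a channel $W_0$ of Shannon capacity $C(W_0)$.
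Ahlswede and Csisz\'ar (\emph{ISIT'07}) showed that its OT capacity against passive adversaries is at least
$p^*C(W_0)$. Dowsley and Nascimento (\emph{IEEE Trans. Inf. Theory 63(10)}) extended this bound to malicious
adversaries by means of interactive hashing. We give a simpler proof of their theorem. Interactive hashing is
replaced by one challenge and one response: the sender puts blocks of channel positions into random groups, and
the receiver reveals what he received on one block of each group. The security conditions are verified from
Hoeffding's inequality and the Leftover-Hash Lemma alone. At any fixed rate below $p^*C(W_0)$, the protocol has
error $2^{-\Omega(\sqrt n)}$ for $n$ channel uses, and it needs four noiseless messages.
\end{abstract}

\section{Introduction}

Channel noise can take the place of computational assumptions in cryptography. Wyner~\cite{Wyn75} showed this for
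secret communication, and Cr\'epeau and Kilian~\cite{CK88} for tasks in which the two parties distrust each other.

The basic task of the second kind is oblivious transfer (OT), from which every two-party computation can be
built~\cite{Kil88}. In one-out-of-two string OT, Alice holds $S_0,S_1\in\bits^k$ and Bob holds a bit $c$. Bob is to
obtain $S_c$. No behavior of Alice should reveal $c$ to her, and no behavior of Bob should give him information about
more than one string.

\paragraph*{OT Capacity} Nascimento and Winter~\cite{NW08} defined the OT capacity of a channel as the largest
string length that can be attained per channel use. It can be studied for passive adversaries, who run the
prescribed protocol, and for malicious ones, who need not.

\paragraph*{Generalized Erasure Channel} A generalized erasure channel (GEC) erases each symbol with a probability
$p^*$ that does not depend on the symbol, and passes the remaining symbols through a discrete memoryless channel $W_0$.
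Against passive adversaries, Ahlswede and Csisz\'ar~\cite{AC07,AC13} achieved the rate $\min\{p^*,1-p^*\}\,C(W_0)$.
The same rate was reached against malicious adversaries by Pinto et al.~\cite{PDMN11} for $p^*\ge 1/2$, and by
Dowsley and Nascimento~\cite{DN} for $p^*<1/2$.

In these protocols Bob announces two sets of positions, and Alice derives a key from her symbols on each set. An honest
Bob keeps one set free of erasures. A malicious Bob could spread the erasures over both sets and learn part of both
keys. Alice must therefore check that he knows one set almost as well as an honest Bob would, without finding out which.
Following Cr\'epeau and Savvides~\cite{CS06,Sav07}, both~\cite{PDMN11} and~\cite{DN} base this check on interactive
hashing, a subprotocol that has its own security analysis~\cite{DHRS07,CCMS15}. Later work on wiretapped~\cite{MDPD17}
and quantum~\cite{Chou26} erasure channels does the same. In quantum OT from one-way functions, Grilo et
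al.~\cite{GHM26} perform an analogous check with a computational zero-knowledge proof.

\paragraph*{Our contribution} We prove the theorem of Dowsley and Nascimento, for every GEC on finite alphabets with
$p^*<1/2$ and under the same security definition, using a direct check. Bob arranges the positions in two rows of
blocks. Alice divides the blocks at random into groups containing $L$ blocks of each row, where $L$ is a constant. Bob
must open \emph{one block of his choice in each group}, by telling Alice what he received there.

An honest Bob can open every block of row $c$. Since $p^*<1/2$, he has unerased positions to spare, and he uses them to
prepare a few random blocks of the other row. He prepares them at the density for which a group contains a prepared
block with probability exactly $1/2$, and he opens a prepared block whenever he can. The opened block is then uniform
in its group, whatever $c$ is. If instead a constant fraction of each row is too uncertain for Bob to open, then with
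overwhelming probability some group consists only of such blocks, and he is caught. For $p^*<1/4$ one can take $L=1$:
Alice pairs the blocks of the two rows, and Bob opens one block of each pair.

The proof in~\cite{DN} (we refer to the arXiv version) needs the interactive hashing theorem of Ding et
al.~\cite{DHRS07}, an encoding of subsets as strings, a count of the subsets on which Bob can cheat, and a lemma on the
typicality of random substrings. None of these is used here. We also measure Bob's uncertainty by one additive
quantity, the surprisal, instead of counting erasures. It serves for the check, for decoding and for privacy
amplification, and it covers without further argument a Bob who sorts the positions by the symbols he received. The
price is in the error term. We obtain $2^{-\Omega(\sqrt n)}$, which is negligible as the theorem requires, whereas the
estimates in~\cite{DN} are exponential in $n$.

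As far as we know the group check is new, but the ideas around it are not. The two sets and the hashing steps are those
of~\cite{CK88,AC07}. Testing Bob on symbols he claims to know comes from~\cite{CS06,PDMN11}, and placing the spare
unerased positions in the unchosen set for this purpose comes from~\cite{DN}. A receiver who gathers his known positions
into blocks appears in~\cite{KWW12}. Preparing answers in advance on the side that one does not know is in the spirit of
proofs of partial knowledge~\cite{CDS94}. Our definition of a dishonest Bob's effective choice follows min-entropy
splitting~\cite{Wul07,DFRSS07}, and thresholds on the surprisal are standard in information-spectrum methods~\cite{Han03}.

\section{Preliminaries}

\subsection{Notation}
All alphabets are finite and logarithms are binary. We write $[n]=\{1,\dots,n\}$, $\bar c=1-c$ for a bit $c$, and
$U_\ell$ for a uniform $\ell$-bit string independent of everything else. If $\mathcal{A}$ is a sequence of positions in
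$[n]$, then $x^{\mathcal{A}}$ lists the symbols of $x^n$ at those positions. The statistical distance
$\SD(P,Q)$ is half the $\ell_1$ distance between $P$ and $Q$.

We use Hoeffding's inequality~\cite{Hoe63}: the average of $\ell$ i.i.d.\ variables with values in $[0,D]$ differs from
their mean by $\gamma$ or more with probability at most $2e^{-2\ell\gamma^2/D^2}$.

\subsection{Entropy and Extractors}
A random function $F$ with values in $\bits^\ell$ is \emph{2-universal}~\cite{CW79} if $\Pr[F(a)=F(a')]\le 2^{-\ell}$
whenever $a\ne a'$. Concatenating the outputs of two independent 2-universal functions gives a 2-universal function.

\begin{lemma}[Leftover-Hash Lemma~\cite{HILL99}]
Let $F$ be 2-universal with values in $\bits^\ell$, and let $A$ be independent of $F$. If every value of $A$ has
probability at most $2^{-t}$, then $\SD(P_{F,F(A)},P_{F,U_\ell})\le\frac12\, 2^{(\ell-t)/2}$.
\end{lemma}

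Suppose that the bound $2^{-t}$ is known only for the values in a set $\mathcal{E}$, and let $q=\Pr[A\in\mathcal{E}]>0$.
Given $A\in\mathcal{E}$, every value has probability at most $2^{-t}/q$, so the lemma yields
\begin{equation}\label{eq:lhl}
q\cdot\SD(P_{F,F(A)\mid A\in\mathcal{E}},\,P_{F,U_\ell})\le\frac{\sqrt q}{2}\,2^{(\ell-t)/2}\le\frac12\,2^{(\ell-t)/2}.
\end{equation}

\section{Security Model}

The model is that of~\cite{DN}. The parties are computationally unbounded and may talk freely over a noiseless channel.
In addition, Alice can send $n$ symbols to Bob over a GEC.

\begin{definition}[Generalized Erasure Channel~\cite{AC07,AC13}]
A GEC is a discrete memoryless channel $W:\cX\to\cY$ together with a partition $\cY=\cY_0\cup\cY^*$ such that, for each
$y\in\cY^*$, the probability $W(y|x)$ is the same for all $x$. The symbols in $\cY^*$ are the \emph{erasures}, and
$p^*$ is their total probability. The channel $W_0:\cX\to\cY_0$ is given by $W_0(y|x)=W(y|x)/(1-p^*)$.
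\end{definition}

Security is expressed by the conditions of Cr\'epeau and Wullschleger. Let
$I_{Stat}(A;B|T)=\SD(P_{ABT},P_TP_{A|T}P_{B|T})$. Denote the inputs of Alice and Bob by $S=(S_0,S_1)$ and $C$, and their
outputs by $U$ and $V$.

\begin{definition}[\cite{CW08}]\label{def:sec}
A protocol for OT of $k$-bit strings has \emph{error at most $\epsilon$} if the following hold for every distribution of
$(S,C)$.
\begin{itemize}
\item (Correctness) With two honest parties, $U=\bot$ and $\Pr[V\ne S_C]\le\epsilon$.
\item (Security for Alice) With an honest Alice and any Bob, $U=\bot$, and some bit $C'$, jointly distributed with
$(S,C,V)$, satisfies $I_{Stat}(S;C'|C)\le\epsilon$ and $I_{Stat}(S;V|C,C',S_{C'})\le\epsilon$.
\item (Security for Bob) With an honest Bob and any Alice, $V\in\bits^k$ and $I_{Stat}(C;U|S)\le\epsilon$.
\end{itemize}
It is \emph{secure} if its error is negligible in $n$.
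\end{definition}

The rate of a protocol is $k/n$, and the OT capacity $C_{OT}$ is the supremum of the limiting rates of secure protocols.

We will bound $I_{Stat}$ by comparison with an experiment in which independence is exact. If $A$ and $B'$ are independent
given $T$, then
\begin{equation}\label{eq:stat}
I_{Stat}(A;B|T)\le 2\,\SD(P_{ABT},P_{AB'T}).
\end{equation}
Indeed, $P_{AB'T}=P_{A|T}P_{B'T}$ is within $\SD(P_{ABT},P_{AB'T})$ of both $P_{ABT}$ and $P_{A|T}P_{BT}$.

\section{OT Capacity of GEC}

For $p^*\ge1/2$ the OT capacity is known to be $(1-p^*)C(W_0)$~\cite{AC07,AC13,PDMN11}. For $p^*<1/2$, the following
bound is due to Ahlswede and Csisz\'ar in the passive case and to Dowsley and Nascimento in the form stated. Our proof
does not rely on any of these results.

\begin{theorem}[\cite{DN}]\label{thm:main}
Every generalized erasure channel with $p^*<1/2$ satisfies $C_{OT}\ge p^*C(W_0)$ against malicious adversaries.
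\end{theorem}

We may assume that $p^*C(W_0)>0$. Let $X$ have a distribution that achieves the capacity of $W_0$. Let $Y$ and $Z$ be the
outputs of $W$ and of $W_0$ on input $X$, and put $\eta=H(X|Z)=H(X)-C(W_0)$. Define the \emph{surprisal}
\[
u(x,y)=-\log P_{X|Y}(x|y)\ge 0,
\]
with $u(x,y)=\infty$ if $P_{XY}(x,y)=0$, and let $D$ be its largest finite value. The distribution $P_{X|Y}(\cdot|y)$
equals $P_{X|Z}(\cdot|y)$ for $y\in\cY_0$, and equals $P_X$ for an erasure $y$. Hence
\begin{equation}\label{eq:means}
\mathbb{E}\,u(X,Z)=\eta,\qquad \mathbb{E}\,u(X,Y)=(1-p^*)\eta+p^*H(X)=\eta+p^*C(W_0).
\end{equation}
In particular $D>0$. Extend $u$ to pairs of strings by summing over the coordinates. To a string $y^\ell$ associate the list
\[
\Lambda(y^\ell)=\{x^\ell\in\cX^\ell : u(x^\ell,y^\ell)\le \ell(\eta+\alpha)\},
\]
where $\alpha>0$ is fixed below. Since $\sum_{x^\ell}2^{-u(x^\ell,y^\ell)}\le1$, every $y^\ell$ satisfies
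\begin{equation}\label{eq:list}
|\Lambda(y^\ell)|\le 2^{\ell(\eta+\alpha)}.
\end{equation}

In the protocol, a party who receives a message that is not of the prescribed form aborts. Alice always outputs $\bot$,
and after an abort Bob outputs $0^k$.

\begin{protocol}\label{prot}
\mbox{}
{\rm
\begin{enumerate}
\item (Parameter Setting) Fix an integer $L\ge1$ so large that
\[
\theta:=1-2^{-1/L}<1-2p^*,
\]
and a constant $\alpha\in(0,1/2)$ with $(4+D)\alpha<p^*C(W_0)$. For an integer $m$, let
\[
n=2Lm^2,\qquad r=\lceil n(\eta/2+\alpha)\rceil,\qquad k=\lfloor n(p^*C(W_0)-(4+D)\alpha)\rfloor.
\]
\item (GEC Usage) Alice transmits a string $x^n$ of independent samples of $X$. Bob obtains $y^n$. Let $\cG$ be the set of
unerased positions.
\item\label{st:table} (Partitioning) Bob takes an empty table with rows $0$ and $1$, each made of $Lm$ \emph{blocks} of $m$
cells. He secretly \emph{marks} each block of row $\bar c$ independently with probability $\theta$. The cells of row $c$ and
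of the marked blocks are \emph{reserved}. If there are more than $|\cG|$ reserved cells, he aborts. Otherwise he fills the
table according to a bijection between the cells and $[n]$, chosen uniformly among those that put elements of $\cG$ in all
reserved cells. He sends the filled table. Let $\cR_j$ be the sequence of the $n/2$ positions in row $j$.
\item (Challenge) Alice partitions the blocks into $m$ \emph{groups}, each with $L$ blocks of row $0$ and $L$ blocks of
row $1$, by drawing blocks from each row uniformly without replacement. She sends the groups.
\item\label{st:check} (Checking the Partitioning) In each group Bob selects one block $\cB$. It is a uniformly random marked
block of the group if there is one, and otherwise a uniformly random block of the group from row $c$. He \emph{opens} it by
sending its name and the string $v=y^{\cB}$. The opening \emph{passes} if $x^{\cB}\in\Lambda(v)$. Alice \emph{accepts} if all
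$m$ openings pass, and aborts otherwise.
\item\label{st:send} (Strings Transmission) For $j=0,1$, Alice draws independent 2-universal functions
$g_j:\cX^{n/2}\to\bits^r$ and $h_j:\cX^{n/2}\to\bits^k$. She sends them together with
\[
M_j=\bigl(g_j(x^{\cR_j}),\ S_j\oplus h_j(x^{\cR_j})\bigr).
\]
\item\label{st:out} (Output) Let $M_c=(a,b)$. If exactly one $\tilde x\in\Lambda(y^{\cR_c})$ has $g_c(\tilde x)=a$, Bob
outputs $b\oplus h_c(\tilde x)$. If not, he outputs $0^k$. In both cases he sends nothing.
\end{enumerate}
}
\end{protocol}

\begin{theorem}\label{thm:prot}
For a GEC with $p^*<1/2$ and $p^*C(W_0)>0$, Protocol~\ref{prot} has error $2^{-\Omega(m)}=2^{-\Omega(\sqrt n)}$. The implied
constants depend only on the channel, $L$ and $\alpha$.
\end{theorem}

We first describe what an honest Bob sends. The channel can be sampled as follows. Pass all of $x^n$ through $W_0$ to get
$z^n$. Independently, put each position in $\cG$ with probability $1-p^*$. Set $y_i=z_i$ on $\cG$, and draw erasure symbols
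elsewhere.

The \emph{idealized Bob} differs from the honest one in two ways. He uses $z^n$ in place of $y^n$ in Steps~\ref{st:check}
and~\ref{st:out}, and when $\cG$ is too small he fills the table uniformly at random instead of aborting. Those two steps read
only reserved cells, so the two Bobs behave identically unless $\cG$ is too small. The expected fraction of reserved cells is
$(1+\theta)/2<1-p^*$. By Hoeffding's inequality for the $Lm$ marks and for the $n$ erasures, $\cG$ is too small with probability
$2^{-\Omega(m)}$, whatever Alice does.

\begin{lemma}\label{lem:honest}
Fix the inputs and let any Alice interact with the idealized Bob. The table is uniform and independent of Alice's coins and
$(x^n,z^n)$. Given all of these and well-formed groups, the opened blocks are independent, and each is uniform in its group.
\end{lemma}

\begin{proof}
Fix Alice's coins, $x^n$, $z^n$ and the marks. The distribution of $\cG$ is invariant under permutations of $[n]$, and the rule
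for filling the table commutes with such permutations. So the distribution of the table is invariant as well, that is, uniform,
whatever values were fixed.

It follows that the marks are independent of Alice's coins, $x^n$, $z^n$ and the table taken together, and these determine the
groups. The groups are disjoint, so Bob's selections in them are independent. A group has no marked block with probability
$(1-\theta)^L=1/2$. Thus each row is selected with probability $1/2$, and by symmetry its $L$ blocks in the group are equally likely.
\end{proof}

\paragraph{Correctness} Up to an error $2^{-\Omega(m)}$ we may consider the idealized Bob. When Alice is honest,
Lemma~\ref{lem:honest} shows that the table and the opened blocks are independent of $(x^n,z^n)$. So the pairs $(x_i,z_i)$ on an
opened block, or on $\cR_c$, are independent samples of $(X,Z)$. By~\eqref{eq:means} and Hoeffding's inequality, all openings pass
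and $x^{\cR_c}\in\Lambda(z^{\cR_c})$, except with probability $(m+1)2^{-\Omega(m)}$. By~\eqref{eq:list}, another member of this list
has the same value under $g_c$ with probability at most $2^{n(\eta+\alpha)/2-r}\le2^{-\alpha n/2}$. Outside these events Bob outputs $S_c$.

\paragraph{Security for Bob} By Lemma~\ref{lem:honest}, the idealized Bob sends a uniform table and then reveals $z^n$ on a uniform
block of each group. This description does not involve $c$, and he sends nothing else. So against him Alice's output is independent of
$C$ given $S$. For the honest Bob, \eqref{eq:stat} then gives $I_{Stat}(C;U|S)\le2^{-\Omega(m)}$.

\paragraph{Security for Alice} Fix the inputs and a strategy for Bob. We may assume that his messages are well formed, because he could
imitate an abort by sending well-formed messages and ignoring the replies. For a sequence $\mathcal{A}$ of positions write
$u(\mathcal{A})=u(x^{\mathcal{A}},y^{\mathcal{A}})$, where $y^n$ is the string that he actually received. Each position contributes a
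value in $[0,D]$.

Let $\omega$ consist of Bob's coins, $y^n$ and the groups. It determines the table and the openings. His coins and Alice's draws are
independent of $(x^n,y^n)$, so
\begin{equation}\label{eq:post}
\Pr[X^n=x^n\mid\omega]=\prod_{i=1}^n2^{-u(x_i,y_i)}.
\end{equation}

\begin{definition}
A block $\cB$ is \emph{heavy} if $u(\cB)>m(\eta+2\alpha)$.
\end{definition}

\begin{lemma}\label{lem:heavy}
The probability that some heavy block is opened and passes is at most $m2^{-\alpha m}$.
\end{lemma}

\begin{proof}
Fix $\omega$ and one of the $m$ openings $(\cB,v)$. By~\eqref{eq:list}, at most $2^{m(\eta+\alpha)}$ values of $x^{\cB}$ make it pass.
By~\eqref{eq:post}, each value that makes $\cB$ heavy has probability below $2^{-m(\eta+2\alpha)}$. Multiply these bounds and sum over
the openings.
\end{proof}

\begin{lemma}\label{lem:row}
Let $t=n\bigl(\eta/2+p^*C(W_0)-(2+D)\alpha\bigr)$. The probability that Alice accepts while $u(\cR_0)<t$ and $u(\cR_1)<t$ is $2^{-\Omega(m)}$.
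\end{lemma}

\begin{proof}
However Bob fills the table, $u(\cR_0)+u(\cR_1)=u(x^n,y^n)$. By~\eqref{eq:means} and Hoeffding's inequality, this sum is at least
$n(\eta+p^*C(W_0)-\alpha)$ except with probability $2^{-\Omega(n)}$. Fix $x^n$, $y^n$ and a table for which this bound holds and both rows
have surprisal below $t$. Subtracting $t$, we find that each row has surprisal above
\[
\frac n2(\eta+2\alpha+2\alpha D).
\]
A row in which a fraction $f$ of the blocks is heavy has surprisal at most $\frac n2(\eta+2\alpha+fD)$. So each row has more than
$2\alpha Lm$ heavy blocks.

The first $\lfloor\alpha m\rfloor$ groups use at most $\alpha Lm$ of the $Lm$ blocks of each row. Every draw for these groups is therefore
heavy with probability at least $\alpha$, given the earlier draws. Hence some group consists entirely of heavy blocks, except with probability at most
\[
(1-\alpha^{2L})^{\lfloor\alpha m\rfloor}=2^{-\Omega(m)}.
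\]
If such a group exists and Alice accepts, then the event of Lemma~\ref{lem:heavy} has occurred. Adding the probabilities of the three
exceptional events proves the claim.
\end{proof}

Set $C'=0$ if $u(\cR_1)\ge t$, and $C'=1$ otherwise. Alice does not use $S$ before Step~\ref{st:send}, so $I_{Stat}(S;C'|C)=0$. Consider the
modified experiment in which $M_{1-C'}$ is replaced by $U_{r+k}$. There Bob's output is independent of $S$ given $(C,C',S_{C'})$.
By~\eqref{eq:stat} it remains to show that, for all fixed inputs, the modification changes the joint distribution of $C'$ and Bob's view by
$2^{-\Omega(m)}$ in statistical distance.

For $j=0,1$, let $E_j$ be the event that Alice accepts, $C'=j$ and $u(\cR_{1-j})\ge t$. Outside $E_0\cup E_1$, either Alice aborts and the
modification has no effect, or the event of Lemma~\ref{lem:row} occurs. To treat $E_j$, condition on $\omega$, $x^{\cR_j}$, $g_j$ and $h_j$.
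This fixes all of Bob's view except $g_{1-j}$, $h_{1-j}$ and $M_{1-j}$. The event $E_j$ now says that $x^{\cR_{1-j}}$ lies in a certain set,
and by~\eqref{eq:post} every member of that set has probability at most $2^{-t}$. The function $(g_{1-j},h_{1-j})$ is 2-universal and independent
of $x^{\cR_{1-j}}$, and its output length is
\[
r+k\le t-\alpha n+1.
\]
The message $M_{1-j}$ is its output shifted by the fixed string $(0^r,S_{1-j})$. By~\eqref{eq:lhl}, averaged over the conditioning, $E_j$
contributes at most $2^{-\alpha n/2}$ to the distance. The total distance is thus at most $2\cdot2^{-\alpha n/2}+2^{-\Omega(m)}$. This completes
the proof of Theorem~\ref{thm:prot}. \qed

\paragraph*{Maximizing the oblivious transfer rate} Given any number $n$ of channel uses, run the protocol with the largest $m$ such that
$2Lm^2\le n$. Only $O(\sqrt n)$ uses are lost, so the rate tends to $p^*C(W_0)-(4+D)\alpha$, and the error is negligible by
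Theorem~\ref{thm:prot}. The constant $D$ does not depend on $\alpha$, which can be as small as we wish. Theorem~\ref{thm:main} follows. \qed

\section{Conclusions}

For a generalized erasure channel with $p^*<1/2$, a single challenge and response is enough to reach the rate $p^*C(W_0)$ against malicious
adversaries. The check is private because the opened block is uniform in its group. It is sound because a receiver who is too uncertain about both rows
meets, with overwhelming probability, a group in which he can open nothing. We have not tried to optimize the error, whose exponent deteriorates quickly as $p^*$ approaches $1/2$
and $L$ grows. As in~\cite{DN}, Bob decodes by exhaustive search. The argument gives only a lower bound, and does not determine the OT capacity of a
general GEC in this range.

\end{document}
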